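# Reliability of Lossless Compression with Actions and Read-Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action encoder sees an i.i.d. state sequence non-causally and modifies it through a noisy channel, whose output is compressed losslessly. We ask whether the encoder gains by reading back the outputs it has already produced. We assume finite alphabets, no side information, a free action in every state, and a cost constraint that holds on every realization. For each error exponent we find the least rate that supports it. Without read-back this rate has a single-letter formula. With read-back it is a limit of values of deterministic games. The two agree when there is no cost constraint. With a cost constraint, read-back can multiply the error exponent by an arbitrarily large factor.

## I. Introduction

Consider a lossy encoder whose circuitry makes errors. It sees a source $S^n$ and tries to write a sequence $A^n$, but what gets written is a noisy version $Y^n$, which must then be described losslessly. Zhao, Chia and Weissman [1] introduced this model. They showed that, without side information, the least rate at cost $B$ is
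$$R(B)=\min\ I(V;S)+H(Y|V), \tag{1}$$
where the minimum is over $p(v|s)$ and $A=f(S,V)$ with expected cost at most $B$.

The encoder in [1] never learns which of its symbols came out wrong. What if it can read each symbol back before writing the next? The rate (1) turns out not to change. However, a block is lost only when the states or the faults are atypical, and an encoder that notices a run of faults might still save it. We therefore study the error exponent.

The answer depends on the cost constraint. With no constraint, read-back is useless at every exponent. With a constraint, the gain can be arbitrarily large, even though the encoder may never exceed its budget. To see why, suppose that several unreliable actions are available. The encoder can try them in turn and stop at the first that goes well, so that an error needs bad luck in every attempt. If time is the only resource, each attempt is shortened in proportion and nothing is gained. A budget can create diminishing returns, so that a short attempt is worth as much as a long one.

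For a noiseless encoder, the exponent is Marton's [2]. Alternating optimizations like ours appear in achievable exponents for channels with states [3] and for source coding with side information [4]. The converses in [4], [5] do not meet those exponents in general. Refined converses for such problems have also been obtained at fixed error probability [6], [7]. As for adaptation, it does not improve the exponents for discriminating two classical channels [8], while switching between timid and bold play can improve second-order coding rates [9]. We know of no earlier result on exponents for the model of [1] with a general channel.

Our converse replaces the decoding set by a function, as in [6], and uses the rate-distortion duality of [10]. It tilts the channel adaptively by a method adapted from Blackwell approachability [11] and the extremal aiming of Krasovskii and Subbotin [12].

Section II gives the definitions. Section III treats encoders without read-back. Section IV treats read-back and gives two examples. Section V lists open questions.

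## II. Definitions

All alphabets are finite, and logarithms are to base 2. The states are i.i.d. with a strictly positive pmf $P$. The channel $W(y|a,s)$ is memoryless, and there is no side information.

The cost $\Lambda(a,s)$ lies in $[0,\Lambda_{\max}]$. Every state has an action of cost zero, and an encoder that takes it is said to *idle*. Let $d_{\max}$ be the largest finite value of $-\log W(y|a,s)$. Throughout, $B>0$ and $E>0$.

### A. Codes without read-back

A code consists of

- an action encoder $A^n=f_a(S^n)$ with $\sum_i\Lambda(A_i,S_i)\le nB$ on every realization;
- a set $T\subseteq\mathcal Y^n$, whose elements the compressor describes by their indices.

The probability of error is $P_e=\Pr(Y^n\notin T)$. The *rate-reliability function* $R(E,B)$ is the infimum of $\limsup\frac1n\log|T|$ over sequences of codes with $\liminf-\frac1n\log P_e\ge E$.

### B. Codes with read-back

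Now $A_i=f_{a,i}(S^n,Y^{i-1})$, and nothing else changes. We write $R_{\rm rb}(E,B)$ for the resulting function.

Both functions are nondecreasing in $E$ and nonincreasing in $B$. A diagonal argument shows that they are left-continuous in $E$. Appending idle symbols and describing their outputs verbatim gives
$$R_{\rm rb}((1-\theta)E,(1-\theta)B)\le R_{\rm rb}(E,B)+\theta\log|\mathcal Y|.$$
Together, these facts imply
$$\lim_{t\downarrow0}R_{\rm rb}(E-t,B+t)=R_{\rm rb}(E,B). \tag{2}$$

### C. Plans

A *plan* $\gamma$ for a state pmf $Q$ consists of $p(v|s)$, with $|\mathcal V|\le|\mathcal S|+2$, and a map $A=f(S,V)$. Its cost is $c(\gamma)=\mathbb E\Lambda(A,S)$, where $S\sim Q$. For a channel $W'(y|s,v)$, put
$$D_\gamma(W')=\mathbb E\,D\big(W'(\cdot|S,V)\,\|\,W(\cdot|A,S)\big),$$
and define
$$r_\gamma(d)=I(V;S)+\max_{W':\,D_\gamma(W')\le d}H(Y|V),$$
where $Y$ is drawn from $W'$. The function $r_\gamma$ is concave and nondecreasing. It is constant for $d\ge d_{\max}$ and takes values in $[0,\log|\mathcal S||\mathcal Y|]$.

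A *profile* is a tuple $\mathbf Q=(Q_1,\dots,Q_K)$ of state pmfs, and $D(\mathbf Q)=\frac1K\sum_kD(Q_k\|P)$. A bar denotes an average over $k\in[1:K]$.

## III. Compression without read-back

**Theorem 1 (Rate-reliability function without read-back).** *Under the assumptions of Section II,*
$$R(E,B)=\sup_{Q:\,D(Q\|P)<E}\ \inf_{\gamma:\,c(\gamma)\le B}\ r_\gamma\big(E-D(Q\|P)\big), \tag{3}$$
*where $\gamma$ ranges over plans for $Q$.*

*Remarks*

- If $Y=A$, the infimum is the rate-distortion function of $Q$, and (3) is Marton's theorem [2].
- The worst channel $W'$ depends on $V$, although a general code has no such variable. This is the main difficulty in the converse.

### Proof of achievability for Theorem 1

*Codebook generation.* Fix a length $m$, a type $Q$ and a plan $\gamma$ for $Q$. Give each pair $(s,v)$ the count $\lfloor mQ(s)p(v|s)\rfloor$. Pair the at most $|\mathcal S||\mathcal V|$ remaining state symbols with an extra symbol $v=0$.

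By type covering [13], there is a codebook of $2^{mI(V;S)+O(\log m)}$ words $v^m$ such that every $s^m$ of type $Q$ has this joint type with some word. All $O(\cdot)$ terms here are uniform in $Q$ and $\gamma$.

*Encoding.* The encoder finds such a word and takes $A_i=f(S_i,V_i)$, idling where $V_i=0$. The total cost is at most $mc(\gamma)$.

Let $W'$ be the conditional type of $Y^m$ given $(S^m,V^m)$, completed by $W$ at pairs of count zero. Call $d=D_\gamma(W')$ the *deviation* of the block. The standard bounds on type classes [13] give two facts.

- **(F1)** Given $s^m$, each $W'$ has probability at most $2^{-md+O(1)}$.
- **(F2)** Over all $s^m$ of type $Q$, at most $2^{mr_\gamma(d)+O(\log m)}$ outputs arise with a given $W'$.

*Analysis of probability of error.* Take $m=n$. For each type with $D(Q\|P)<E$, use a plan within $1/n$ of the infimum in (3). For other types, idle. Let $T$ contain all outputs that arise from a type of the first kind with $d\le E-D(Q\|P)$.

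There are polynomially many types, so (F2) gives the required rate. Type $Q$ has probability at most $2^{-nD(Q\|P)}$, so (F1) gives $P_e\le2^{-nE+O(\log n)}$. ∎

### Proof of converse for Theorem 1

We use three lemmas, which are proved in the Appendix and used again in Section IV.

Let $1/\epsilon\ge2$ be an integer. Let $\mathcal P_\epsilon$ be the set of pmfs $q$ on $\mathcal Y$ with $q\ge\epsilon/|\mathcal Y|$. For $u>0$ and $q\in\mathcal P_\epsilon$, define
$$\Delta_u(s,a,q)=u\log\sum_yW(y|a,s)\,q(y)^{-1/u}\ \ge 0,$$
$$W_{u,q}(y|a,s)=W(y|a,s)\,q(y)^{-1/u}\,2^{-\Delta_u(s,a,q)/u}.$$
For fixed $(s,a)$ and any $W'\ll W$,
$$\mathbb E_{W'}[-\log q(Y)]-uD(W'\|W)=\Delta_u-uD(W'\|W_{u,q}).$$
Two consequences follow. First,
$$uD(W_{u,q}\|W)\le\log(|\mathcal Y|/\epsilon). \tag{4}$$
Second, for every plan, all $q_v\in\mathcal P_\epsilon$ and all $d\ge0$,
$$r_\gamma(d)-ud\le I(V;S)+\mathbb E\Delta_u(S,A,q_V). \tag{5}$$

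A *label* is a pair $(u,\lambda)$ with $u>0$ and $\lambda\ge0$.

**Lemma 1.** *For every $Q$ and every label, there are a function $j\ge0$ on $\mathcal S$, a plan $\gamma$ for $Q$, and pmfs $q_v\in\mathcal P_\epsilon$ such that*
$$\sum_sQ(s)\max_a2^{\,j(s)-\lambda\Lambda(a,s)-\Delta_u(s,a,q)}\le1\quad\text{for all }q\in\mathcal P_\epsilon, \tag{6}$$
*and the number $J(Q,u,\lambda)=\mathbb E_Q\,j(S)$ satisfies*
$$I(V;S)+\mathbb E\Delta_u(S,A,q_V)+\lambda c(\gamma)\le J(Q,u,\lambda)\le\log|\mathcal Y|. \tag{7}$$

The next lemma reduces the converse to a deterministic problem. Fix a profile and a finite set $\mathcal L$ of labels. A *rule* chooses $(u_k,\lambda_k)\in\mathcal L$ as a function of the pairs $(b_1,d_1),\dots,(b_{k-1},d_{k-1})$. These pairs stand for the cost and the divergence spent in earlier blocks.

A sequence of $K$ pairs is *admissible* if $\bar b\le B$ and, for every $k$,
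$$0\le b_k\le\Lambda_{\max},\qquad0\le d_k\le d_{\max},\qquad u_kd_k\le\log(|\mathcal Y|/\epsilon).$$
Put
$$x_k=J(Q_k,u_k,\lambda_k)+u_kd_k-\lambda_kb_k. \tag{8}$$

**Lemma 2.** *Let $E>D(\mathbf Q)+e$.*

*(a) If some rule ensures $\bar x\ge x$ and $\bar d\le e$ for every admissible sequence, then $R_{\rm rb}(E,B)\ge x-2\epsilon$.*

*(b) Let the profile be constant and let $\xi>0$. If some rule ensures the same for every admissible sequence with $\max_kb_k\le B+\xi$, then $R(E,B)\ge x-2\epsilon$.*

The last lemma supplies the rules. Let
$$\phi(t)=\epsilon t+(1-\epsilon)\epsilon\ln(1+\exp(t/\epsilon)).$$
For $z\in\mathbb R^3$, obtain $\pi(z)$ by applying $\phi'$ to each coordinate and rounding up to a multiple of $\epsilon^2$. Then $\pi(z)$ ranges over a finite subset of $[\epsilon,1]^3$.

**Lemma 3.** *For every $C$ there is a $C'$ with the following property. Let $K\ge\epsilon^{-4}$, $z_0=0$ and $z_k=z_{k-1}+\delta_k/K$ for $k\in[1:K]$. Suppose that*
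$$\delta_k\in[-C\log(1/\epsilon),\,C/\epsilon]^3\quad\text{and}\quad\langle\pi(z_{k-1}),\delta_k\rangle\le0.$$
*Then every coordinate of $z_K$ is at most $\eta:=C'\epsilon\log(1/\epsilon)$.*

We now prove the converse. Fix $Q$ and $0<e<e_0:=E-D(Q\|P)$. Let $R_*=\inf_{c(\gamma)\le B}r_\gamma(e)$.

For given $u$, let $\varrho(b)$ be the infimum of the right side of (5) over plans of cost at most $b$ and over the $q_v$. By Carathéodory's theorem, allowing a larger $\mathcal V$ does not change $\varrho$. Time sharing therefore shows that $\varrho$ is convex. Let $-\lambda(u)\le0$ be a subgradient at $B$. By (7) and (5),
$$J(Q,u,\lambda(u))\ge\varrho(B)+\lambda(u)B\ge R_*-ue+\lambda(u)B. \tag{9}$$

Take the constant profile $Q$ with $K=\epsilon^{-4}$. With $\pi=\pi(z_{k-1})$, use the rule
$$u_k=\pi_2/\pi_1,\qquad\lambda_k=\lambda(u_k),\qquad\delta_k=\big(-u_k(d_k-e),\ d_k-e,\ 0\big).$$
For admissible sequences, Lemma 3 applies with $C$ independent of $\epsilon$. Hence $\bar d\le e+\eta$, and the average of $u_k(d_k-e)$ is at least $-\eta$.

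Choose $\xi>0$ so that $\lambda\xi\le\epsilon$ for each of the finitely many labels. If all $b_k\le B+\xi$, then (8) and (9) give $\bar x\ge R_*-\eta-\epsilon$. Applying Lemma 2(b) and letting $\epsilon\to0$ yields $R(E,B)\ge R_*$.

Finally, concavity gives $r_\gamma(e)\ge(e/e_0)r_\gamma(e_0)$. Letting $e\uparrow e_0$ completes the proof. ∎

## IV. Compression with read-back

### A. The rate-reliability function

Given a profile and budgets $e,b\ge0$, consider a game of $K$ rounds. In round $k$, the encoder names a plan $\gamma_k$ for $Q_k$, and an opponent answers with $d_k\in[0,d_{\max}]$. The encoder must keep $\sum_kc(\gamma_k)\le Kb$, and the opponent must keep $\sum_kd_k\le Ke$. The value is
$$G(\mathbf Q,e,b)=\inf_{\gamma_1}\sup_{d_1}\cdots\inf_{\gamma_K}\sup_{d_K}\ \frac1K\sum_{k=1}^Kr_{\gamma_k}(d_k).$$
This is a dynamic program with single-letter payoffs, whose state is the pair of remaining budgets. Define
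$$R_K(E,B)=\sup_{\mathbf Q:\,D(\mathbf Q)<E}G\big(\mathbf Q,E-D(\mathbf Q),B\big).$$
Theorem 1 says that $R=R_1$.

**Theorem 2 (Rate-reliability function with read-back).** *Let $\tau_K=K^{-1/5}$. Under the assumptions of Section II, for all sufficiently large $K$,*
$$R_K(E-\tau_K,B+\tau_K)-\tau_K\le R_{\rm rb}(E,B)\le R_K(E,B). \tag{10}$$
*Moreover,*
$$R_{\rm rb}(E,B)=\lim_{K\to\infty}R_K(E-\tau_K,B+\tau_K). \tag{11}$$

Before proving the theorem, we record three cases in which read-back gives nothing.

**Corollary 1.**

*(i) If $B\ge\Lambda_{\max}$, so that there is no cost constraint, then $R_{\rm rb}(E,B)=R(E,B)$ for all $E$.*

*(ii) The same equality holds for all $B$ if $E>d_{\max}-\log\min_sP(s)$, which is the zero-error regime.*

*(iii) As $E\downarrow0$, both functions tend to $R(B)$.*

*Proof.* We use constant profiles in (11). For (i), the opponent plays $\min(e,d_{\max})$ in every round. This gives $R_K\ge R_1$, and left-continuity finishes the argument.

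For (ii), the opponent always plays $d_{\max}$. For (iii), it always plays $0$, and $Q=P$. Both $r_\gamma(d_{\max})$ and $r_\gamma(0)$ have the form $H(Q)+\sum_vp(v)\psi(p(\cdot|v),f(\cdot,v))$. By time sharing and Carathéodory's theorem, a single plan therefore matches the average cost and payoff of any $K$ plans. The optimal payoff is convex in the budget, hence continuous at $B$. This proves (ii), and also $R_{\rm rb}(E,B)\ge R(B)$.

For the upper bound in (iii), insert in (3) a plan that is optimal for (1) at cost $B'<B$. Let $E\downarrow0$, and then $B'\uparrow B$. ∎

### Proof of achievability for Theorem 2

Split time into $K$ blocks of length $m=\lfloor n/K\rfloor$. Idle on the leftover symbols and describe their outputs verbatim.

*Encoding.* The types of the state blocks form a profile $\mathbf Q$. If $D(\mathbf Q)\ge E$, the encoder gives up and idles. Otherwise it follows a strategy that holds the payoff to $G(\mathbf Q,E-D(\mathbf Q),B)+1/n$.

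In block $k$, it implements the plan $\gamma_k$ as in Section III. It then reads the block back and treats its deviation as the opponent's move. If that move exceeds the opponent's budget, the encoder gives up. The total cost never exceeds $nB$.

*Analysis of probability of error.* Let $T$ contain all outputs that can occur without giving up. The profile and the conditional types determine the plans, and there are polynomially many such histories. By (F2), $\log|T|\le nR_K(E,B)+O(\log n)$. Applying (F1) block by block, each history that ends in giving up has probability at most $2^{-nE+O(1)}$. This proves the upper bound in (10), for every $K$. ∎

### Proof of converse for Theorem 2

A general encoder can adapt at every symbol, and it announces no plans. We therefore run an imaginary play of the game and keep the real process close to it.

Let $\epsilon=1/\lfloor K^{1/4}\rfloor$ and $b=B+\tau_K$. Take a profile with $e:=E-\tau_K-D(\mathbf Q)>0$. Fix a strategy with which the opponent secures $G(\mathbf Q,e,b)-\epsilon$. The rule for block $k$ is as follows.

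1. With $\pi=\pi(z_{k-1})$, choose $(u_k,\lambda_k)=(\pi_2/\pi_1,\ \pi_3/\pi_1)$.
2. Let $\gamma_k$ be the plan that Lemma 1 gives for $Q_k$ and this label.
3. Let $\hat d_k$ be the opponent's answer to $\gamma_k$. Put $\hat d_k=0$ if the plans have exceeded their budget.
4. After seeing $(b_k,d_k)$, set
$$\delta_k=\big(r_{\gamma_k}(\hat d_k)-x_k,\ \ d_k-\hat d_k,\ \ c(\gamma_k)-b_k\big).$$

By (8), (5) and (7),
$$\frac{\langle\pi,\delta_k\rangle}{\pi_1}=r_{\gamma_k}(\hat d_k)-u_k\hat d_k+\lambda_kc(\gamma_k)-J(Q_k,u_k,\lambda_k)\le0.$$
For admissible sequences,
$$-\Lambda_{\max}/\epsilon\le x_k\le\log|\mathcal Y|+\log(|\mathcal Y|/\epsilon).$$
So Lemma 3 applies with $C$ depending only on the alphabets, $W$ and $\Lambda$. Take $K$ large enough that $\eta+3\epsilon<\tau_K$.

The third coordinate of $z_K$ shows that the plans have average cost at most $B+\eta<b$. The imaginary play was therefore legal. The other two coordinates give
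$$\bar x\ge G(\mathbf Q,e,b)-\epsilon-\eta,\qquad\bar d\le e+\eta.$$
Since $D(\mathbf Q)+e+\eta<E$, Lemma 2(a) yields $R_{\rm rb}(E,B)\ge G(\mathbf Q,e,b)-\tau_K$. This proves (10).

Finally, $R_K(E-\tau_K,B+\tau_K)$ lies between $R_{\rm rb}(E-\tau_K,B+\tau_K)$ and $R_{\rm rb}(E,B)+\tau_K$. Thus (11) follows from (2). ∎

### B. Examples

#### 1) An unbounded gain

**Theorem 3 (Read-back under a cost constraint).** *For every integer $\nu\ge2$, there are an instance with one state and $2\nu$ actions, and a number $R_0$, such that*
$$R(8,1)\ge R_0\qquad\text{and}\qquad R_{\rm rb}(\nu-1,1)\le R_0-3.$$

At rate $R_0-2$ and cost 1, the exponent $\nu-1$ is thus achievable with read-back, while the exponent 8 is not achievable without it. The output alphabet grows very quickly with $\nu$.

*Proof.* Put
$$N=4\nu,\quad L=N^{2\nu+2},\quad R_0=4N^\nu,\quad t_i=N^{2i}/L,\quad\lambda_i=L/N^i.$$
Outputs are binary strings, uniformly distributed given their length. For each $i\in[1:\nu]$ there are two actions.

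- *Safe action $i$* costs $1+t_i$. Its output has length $R_0-4N^i$.
- *Risky action $i$* costs 0. Its output has length $R_0+\lambda_i$, except that with probability $2^{-L}$ a fault adds $LN^i$ bits.

*Without read-back.* A plan is now a time sharing of actions. Let
$$m_a(u)=\max_{W'\ll W(\cdot|a)}\big[H(W')-uD(W'\|W(\cdot|a))\big].$$
By concavity, $r_\gamma(8)=\min_{u\ge0}[8u+\mathbb E\,m_A(u)]$.

Given $u$, let $l$ be the largest index in $[1:\nu]$ with $N^l\le2u$, or $l=0$ if there is none. We claim that every action satisfies
$$m_a(u)+\lambda_l(\Lambda(a)-1)\ge R_0-8u. \tag{12}$$

- For risky $i\le l$, the choice $W'=W$ gives $m_a(u)\ge R_0+\lambda_i\ge R_0+\lambda_l$.
- For risky $i>l$, conditioning on a fault gives $m_a(u)\ge R_0+L(N^i-u)\ge R_0+L\ge R_0+\lambda_l$.
- For safe $i$, the left side of (12) is $R_0+N^l(y^2-4y)$, where $y=N^{i-l}$. If $l\ge1$, this is at least $R_0-4N^l\ge R_0-8u$. If $l=0$, then $y\ge4$, so it is at least $R_0$.

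Averaging (12) over a plan of cost at most 1 gives $r_\gamma(8)\ge R_0$. By Theorem 1, $R(8,1)\ge R_0$.

*With read-back.* Let $L$ divide $n$; other lengths are handled by padding. In phase $i=1,2,\dots,\nu$, use risky action $i$ for $nt_i$ symbols. Stop after the first phase $l$ that has at most $n/L$ faults, and use safe action $l$ from then on. If there is no such phase, idle. The cost is at most $n(1-t_l)(1+t_l)\le n$.

The probability of more than $\nu n/L$ faults is at most $2^n2^{-\nu n}$. Outside this event, the encoder stops at some phase $l$. The phases occupy at most $n/8$ symbols, so the total output length divided by $n$ is at most
$$R_0+\sum_{i\le l}t_i\lambda_i+(N^l+\nu N^{l-1})-\tfrac78\cdot4N^l\ \le\ R_0+\left(\tfrac43+\tfrac54-\tfrac72\right)N^l\ \le\ R_0-4.$$
The fault pattern takes at most $n/8$ further bits and determines all the lengths. So rate $R_0-3$ suffices. ∎

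#### 2) The binary example

A binding cost constraint need not produce a gain. Take the example of [1], with $S\sim\mathrm{Bern}(1/2)$, $Y=S\oplus A\oplus S_N$, $S_N\sim\mathrm{Bern}(p)$, $0<p<1/2$, and $\Lambda=A$.

Let $h$ be the binary entropy function. The threshold $b^*$ of [1] equals $1-2^{-h(p)}$. Define the concave function $h_p(d)=\max\{h(p'):D(p'\|p)\le d\}$, and put
$$g(\kappa)=\max_{b^*\le\beta\le1/2}\frac{h(\beta)-h_p(\kappa\beta)}{\beta}\ \ge 0.$$
We show that for $B\le b^*$ and all $E$,
$$R(E,B)=R_{\rm rb}(E,B)=1-B\,g(E/B). \tag{13}$$

First, $h(\beta)-h_p(\kappa\beta)\le\beta g(\kappa)$ for all $\beta\in[0,1]$. For $\beta\le b^*$, this holds because $(h(\beta)-h(p))/\beta$ is increasing there, while $(h_p(\kappa\beta)-h(p))/\beta$ is nonincreasing. For $\beta\ge1/2$, compare with $\beta=1/2$.

For the lower bound, take the constant profile $P$ and $\kappa=e/b$. The opponent answers $\gamma$ with $d=\min(\kappa c(\gamma),d_{\max})$. Consider each $v$ in turn.

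- If $f(\cdot,v)$ is constant, leave the noise unchanged. Then $H(Y|V=v)\ge H(S|V=v)$.
- Otherwise $S\oplus A$ is constant given $v$. With $\beta=\Pr(A=1|V=v)$, tilt the noise at divergence at most $\kappa\beta$. This gives $H(Y|V=v)-H(S|V=v)=h_p(\kappa\beta)-h(\beta)\ge-\beta g(\kappa)$.

Hence $r_\gamma(d)\ge1-c(\gamma)g(\kappa)$, and (11) gives the lower bound in (13).

For the upper bound, let $\beta$ attain $g(E/B)$ and put $\theta=B/\beta\le1$. For a fraction $\theta$ of the time, take $A\sim\mathrm{Bern}(\beta)$ independent of $S$, and $V=S\oplus A$. Idle otherwise. For every $Q$, this plan has cost $B$ and
$$r_\gamma(E)\le1-\theta h(\beta)+\theta h_p(E/\theta)=1-Bg(E/B).$$
Theorem 1 now completes the proof of (13).

## V. Conclusion and future directions

Under the assumptions of Section II, we found the least rate at every error exponent, with and without read-back. Read-back helps only in the presence of a cost constraint, and there its gain in the exponent has no universal bound.

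Several questions remain. We have no closed form for the limit (11), and we have not decided whether read-back helps in the binary example when $b^*<B<1$. Theorem 3 gives a gain linear in the number of actions, and we do not know whether that order is the largest possible. Side information raises a further difficulty, since the action encoder would then see only part of the deviation that causes an error.

## Appendix

### A. Proof of Lemma 1

For $q\in\mathcal P_\epsilon$ and $\alpha:\mathcal S\to\mathcal A$, let
$$w_{q,\alpha}(s)=2^{-\lambda\Lambda(\alpha(s),s)-\Delta_u(s,\alpha(s),q)}\in(0,1].$$
These vectors form a compact set. Let $w^*$ maximize $\sum_sQ(s)\log w(s)$ over its convex hull, and put $j=-\log w^*$.

First-order optimality gives $\sum_sQ(s)w_{q,\alpha}(s)/w^*(s)\le1$ for all $q$ and $\alpha$, which is (6). Comparing with the uniform $q$ and idling gives $J\le\log|\mathcal Y|$.

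By Carathéodory's theorem, $w^*=\sum_v\mu_vw_{q_v,\alpha_v}$ for a pmf $\mu$ on at most $|\mathcal S|+1$ points. Define
$$p(v|s)=\mu_vw_{q_v,\alpha_v}(s)/w^*(s),\qquad f(s,v)=\alpha_v(s).$$
Then
$$I(V;S)\le\mathbb E\log\frac{p(V|S)}{\mu_V}=J-\lambda c(\gamma)-\mathbb E\Delta_u(S,A,q_V).\qquad∎$$

### B. Proof of Lemma 2

Take a sequence of codes with $\limsup\frac1n\log|T|<x-2\epsilon$. It suffices to show that $P_e\ge2^{-n(D(\mathbf Q)+e)-o(n)}$ along $n=Km$. Block $k$ consists of the times $(k-1)m<i\le km$.

*Step 1: a backward recursion.* We construct positive functions $F_k(y^{km},s_{km+1}^n)$, starting from
$$F_K(y^n)=1_T(y^n)+|\mathcal Y|^{-n}.$$
Given $F_k$ and a label $(u,\lambda)$, let $j$ be the function of Lemma 1 for $Q_k$, and set $g_{km}=F_k$. For $i$ running backward through block $k$, define
$$\sigma_i=\sum_yg_i(y^{i-1},y,s_{i+1}^n),\qquad q_i(y)=(1-\epsilon)\frac{g_i(y^{i-1},y,s_{i+1}^n)}{\sigma_i}+\frac{\epsilon}{|\mathcal Y|},$$
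$$g_{i-1}(y^{i-1},s_i^n)=\sigma_i\max_a2^{\,j(s_i)-\lambda\Lambda(a,s_i)-\Delta_u(s_i,a,q_i)}.$$
Let $F_{k-1}$ be the sum of the resulting functions $g_{(k-1)m}$ over all labels in $\mathcal L$.

Both $\sigma_i$ and $q_i$ depend only on the label and on $(y^{i-1},s_{i+1}^n)$. The latter is the auxiliary variable in the converse of [1].

Let the states be independent, with law $Q_k$ in block $k$. By (6),
$$\sum_{y^{i-1}}\mathbb E\,g_{i-1}(y^{i-1},S_i^n)\le\sum_{y^i}\mathbb E\,g_i(y^i,S_{i+1}^n).$$
Consequently,
$$\mathbb E\,F_0(S^n)\le|\mathcal L|^K(|T|+1). \tag{14}$$

*Step 2: a change of measure.* Define a law $\tilde{\mathbb P}$ as follows. Draw the states as above and run the action encoder. In block $k$, use the label chosen by the rule and draw $Y_i$ from $W_{u_k,q_i}(\cdot|A_i,S_i)$.

Give the rule the block averages $b_k$ of $\Lambda(A_i,S_i)$ and $d_k$ of $D\big(W_{u_k,q_i}(\cdot|A_i,S_i)\|W(\cdot|A_i,S_i)\big)$. By (4) and the cost constraint, these pairs are admissible.

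Let $\ell_i=\log(W_{u_k,q_i}/W)(Y_i|A_i,S_i)$. Then
$$-\log q_i(Y_i)=\Delta_{u_k}(S_i,A_i,q_i)+u_k\ell_i.$$
Along the realized path, $g_i\le\sigma_iq_i(Y_i)/(1-\epsilon)$. Since $-\log(1-\epsilon)\le2\epsilon$, the definition of $g_{i-1}$ gives
$$\log g_{i-1}-\log g_i\ge j(S_i)-\lambda_k\Lambda(A_i,S_i)+u_k\ell_i-2\epsilon. \tag{15}$$
Whichever label is chosen, $F_{k-1}\ge g_{(k-1)m}$. The left sides of (15) therefore sum to at most $\log F_0(S^n)-\log F_K(Y^n)$.

*Step 3: concentration.* With $\tilde{\mathbb P}$-probability tending to one, all of the following hold.

- $\log F_0(S^n)\le\log(|T|+1)+o(n)$, by (14) and Markov's inequality.
- For every block and each of the finitely many labels, the block average of $j(S_i)$ is $J+o(1)$.
- The average of $\log(Q_k/P)(S_i)$ over block $k$ is $D(Q_k\|P)+o(1)$.
- The average of $\ell_i$ over block $k$ is $d_k+o(1)$. Indeed, the difference is an average of bounded martingale differences for the filtration $\sigma(S^n,Y^i)$.

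On this event, summing (15) gives
$$-\log F_K(Y^n)\ge n(\bar x-2\epsilon)-\log(|T|+1)-o(n)>0$$
for large $n$, so $Y^n\notin T$. On the same event, the log-likelihood ratio of $\tilde{\mathbb P}$ to the true law is at most $n(D(\mathbf Q)+e)+o(n)$. This gives the required bound on $P_e$ and proves (a).

For (b), permute the coordinates uniformly at random. Without read-back, the costs are determined by $S^n$ and have average at most $B$. By Chebyshev's inequality for sampling without replacement, the probability that some block has average cost above $B+\xi$ tends to zero, uniformly in $s^n$.

Hence, for some fixed permutations, this event has vanishing probability when the states are i.i.d. with the common law of the profile. The permuted code has the same size and error probability. The argument above applies to it after adding the event $\max_kb_k\le B+\xi$ to Step 3. ∎

### C. Proof of Lemma 3

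We have $\phi(0)\le\epsilon$, $0\le\phi''\le1/\epsilon$ and $\phi(t)\ge\max(t,\epsilon t)$. Let $\Phi(z)$ be the sum of $\phi$ over the three coordinates. Every coordinate of $\delta_k$ has absolute value at most $C/\epsilon$. Taylor's theorem and the rounding bound give
$$\Phi(z_k)-\Phi(z_{k-1})\le\frac{3\epsilon^2}{K}\cdot\frac C\epsilon+\frac3{2\epsilon}\Big(\frac C{\epsilon K}\Big)^2.$$
Summing and using $K\ge\epsilon^{-4}$, we get $\Phi(z_K)\le(3+3C+\tfrac32C^2)\epsilon$.

Every coordinate of $z_K$ is at least $-C\log(1/\epsilon)$. Apply $\phi(t)\ge t$ to one coordinate and $\phi(t)\ge\epsilon t$ to the other two. This bounds that coordinate by $\Phi(z_K)+2C\epsilon\log(1/\epsilon)$. ∎
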